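# What Is It Worth to Look at the Outcome? Sharp Bounds for Unsupervised Lumping of Ordinal Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjacent levels of an ordinal covariate can be merged until every lump holds at least $q$ observations, either with or without consulting the outcome. We determine how much mutual information is lost by not consulting it, in the worst case over all level counts, thresholds and finite-valued outcomes. The lumping of maximal entropy is within one bit of the supervised optimum for every outcome. A suitable random lumping, drawn independently of the outcome, is within half a nat in expectation. Neither constant can be improved. When the supervised optimum $\beta$ is small, every deterministic rule can lose all of it, whereas the best random rule guarantees order $\beta^{3/2}$ in expectation. For nominal covariates, the worst-case loss on $n$ observations is $\frac12\log n+O(1)$.

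## Contents

1. Introduction
2. Theoretical Background
3. The Cost of Ignoring the Outcome
4. Weak Signals
5. Conclusion

## 1 Introduction

Rare levels of a covariate are often merged before a regression model is fitted. Koning [Kon26] turns this practice into two optimisation problems with the same constraints: every lump must hold at least $q$ observations, and the lumps of an ordinal variable must be contiguous. The *unsupervised* problem maximises the entropy of the lumped variable. The *supervised* problem maximises its mutual information with an outcome.

There is good reason to leave the outcome alone. A lumping chosen without it is part of the design, so inference conditional on the covariates needs no correction for the choice [Har01, Ch. 4]. On the other hand, a supervised lumping can put every cut exactly where the outcome changes. The two problems are solved separately in [Kon26]. We ask how far apart their answers can be.

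For an ordinal covariate, suppose that the supervised optimum is at least $\beta$ nats. The information that the best unsupervised rule can guarantee, for all counts, thresholds and finite-valued outcomes, is as follows.

| | $0<\beta\le\log 2$ | $\beta\ge\log 2$ |
|---|---|---|
| Deterministic | $0$ | $\beta-\log 2$ |
| Random, in expectation | $\Theta(\beta^{3/2})$ | $\beta-\frac12$ |

The deterministic guarantee is attained by the unsupervised solution of [Kon26], so entropy is a worst-case optimal substitute for an unseen outcome. The half-nat guarantee comes from a generalisation of entropy that scores $k$ lumpings together. Its maximiser is a list of $k$ lumpings whose average loss is at most $\frac12+\frac1{2k}$, however many levels there are.

Supervised and unsupervised discretisation were compared experimentally by Dougherty, Kohavi and Sahami [DKS95]. The theory we know of mostly treats one side at a time. Contiguous aggregations of maximal entropy are studied for a fixed number of lumps in [CV18] and under an entropy cap in [BV26]. Quantisers that maximise information about an outcome are studied in [KY14; KT17; Bha+18], but these use the joint distribution. Tegmark and Wu [TW19] show that sufficiently fine bins are almost lossless for a monotone binary response. For unordered levels, Bateni et al. [Bat+19] show that simple heuristics, including frequency filtering, can fail entirely. We know of no earlier worst-case comparison of the two problems under a common threshold.

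Two of our ingredients are old. Shifting a grid at random is familiar from dithered quantisation [Ziv85] and averaged shifted histograms [Sco85]. Splitting a sorted list by taking every $k$-th entry is the standard integer decomposition for interval constraints, cf. [BT78]. The difficulty here is that levels of unequal size cannot be split and the threshold cannot be relaxed, so there is no grid to shift.

Section 2 fixes notation. Section 3 states the problem and proves the additive results, including those for nominal variables. Section 4 treats weak signals, for both mutual information and explained variance.

## 2 Theoretical Background

### 2.1 Lumping

Let $X$ have levels $l_1<\dots<l_m$ with positive counts $D_1,\dots,D_m$ summing to $n$, and let $\mathbb P(X=l_i)=D_i/n$. Fix a threshold $1\le q\le n$. We lay the levels side by side as intervals of lengths $D_i$. The possible *cuts* then form the set
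$$S=\{0,\ D_1,\ D_1+D_2,\ \dots,\ n\}.$$

**Definition 2.1.** A *lumping* is a set $P\subseteq S$ containing $0$ and $n$. Its *lumps* are the intervals between consecutive cuts. It is *valid* if every lump has length at least $q$. A valid lumping is *unrefinable* if no cut can be added without destroying validity.

We also write $P$ for the random variable that records which lump contains $X$. The lumping $P\cup Q$ carries the same information as the pair $(P,Q)$.

**Definition 2.2.** An *outcome* is a finite-valued random variable $Y$ jointly distributed with $X$. Its *supervised optimum* is
$$I^*(Y):=\max_{Q\text{ valid}} I(Q;Y).$$

**Remark 2.3.** If $(X,Y)$ has the empirical distribution of a sample, then $I^*(Y)$ is the optimum of [Kon26, Problem 4.1]. All our counterexamples are of this kind. Our guarantees for ordinal variables never use that the counts are integers, so they also hold for populations with a minimum lump probability.

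### 2.2 Information Theory

Logarithms are natural, and standard facts about entropy are taken from [CT91, Ch. 2]. Put $\eta(t)=-t\log t$ and $h(t)=\eta(t)+\eta(1-t)$, so that $\int_0^1h=\frac12$. Merging lumps of probabilities $a$ and $b$ lowers the entropy by
$$\Delta(a,b):=\eta(a)+\eta(b)-\eta(a+b)=(a+b)\,h\!\left(\frac a{a+b}\right).$$
The function $\Delta$ is non-negative and non-decreasing in each argument. It is concave and homogeneous of degree one, which gives
$$\sum_i\Delta(a_i,b_i)\le\Delta\Big(\sum_i a_i,\sum_i b_i\Big).\tag{2.1}$$

**Lemma 2.4.** *For finite-valued $P,Q$ and arbitrary random variables $Y,W$,*
$$I(Q;Y\mid W)-I(P;Y\mid W)\le H(Q\mid P).$$

*Proof.* We have $I(Q;Y\mid W)\le I(P,Q;Y\mid W)=I(P;Y\mid W)+I(Q;Y\mid P,W)$. The last term is at most $H(Q\mid P)$. ∎

## 3 The Cost of Ignoring the Outcome

### 3.1 Problem Formalisation

An unsupervised rule sees the counts and the threshold, and chooses a probability distribution $\mu$ on the valid lumpings. The outcome may be chosen with knowledge of $\mu$, but not of the lumping drawn from it. Our measure of success is modelled on the information distillation function of [Bha+18].

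**Problem 3.1.** For $\beta>0$, determine
$$F_{\rm rand}(\beta):=\inf_{D,\,q}\ \sup_\mu\ \inf_{Y:\ I^*(Y)\ge\beta}\ \mathbb E_{P\sim\mu}\,I(P;Y),$$
where the first infimum is over all ordinal variables and thresholds, and $\inf\emptyset=\infty$. Determine also $F_{\rm det}(\beta)$, defined in the same way with $\mu$ restricted to point masses.

Both functions are non-decreasing in $\beta$.

**Theorem 3.2.**

1. *For all $\beta>0$, $F_{\rm det}(\beta)=\max\{0,\beta-\log2\}$.*
2. *For $\beta\ge\log2$, $F_{\rm rand}(\beta)=\beta-\frac12$.*
3. *For $0<\beta\le\log2$, $10^{-6}\beta^{3/2}\le F_{\rm rand}(\beta)\le51\,\beta^{3/2}$.*

Parts 1 and 2 are proved in section 3.2, and part 3 in section 4.

### 3.2 Ordinal Case

#### 3.2.1 Scoring Several Lumpings Together

Divide all positions by $n$, so that lengths are probabilities and the threshold is $\delta=q/n$. We write a finite multiset $M$ of points of $S\cap(0,1)$ in order, as $x_1\le\dots\le x_\nu$. We pad this list by setting $x_i=0$ for $i\le0$ and $x_i=1$ for $i>\nu$.

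**Definition 3.3.** The multiset $M$ is a *$k$-fold lumping* if its points lie in $[\delta,1-\delta]$ and every interval $[t,t+\delta)$ contains at most $k$ of them. Its *layers* are
$$P_j=\{x_i: i\equiv j \bmod k\},\qquad 1\le j\le k.$$

Every layer is a valid lumping, because $x_{i+k}-x_i\ge\delta$ whenever $1\le i\le\nu-k$. There are finitely many $k$-fold lumpings, and the 1-fold lumpings correspond to the valid lumpings.

**Definition 3.4.** The *$k$-fold entropy* of any finite multiset $M$ of points of $S\cap(0,1)$ is
$$\Psi_k(M):=\sum_{i\in\mathbb Z}\ \sum_{d=1}^k\eta(x_{i+d}-x_i).$$

Only finitely many terms are non-zero, and $\Psi_1$ is the ordinary entropy.

The argument is an exchange. We add the cuts of a competitor $Q$ to a $k$-fold lumping, and then remove one of the $k+1$ layers of the result. The addition gains at least the total advantage of $Q$ over the old layers. The removal costs at most a constant depending only on $k$.

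**Lemma 3.5.** *Insert a point $c$ into the sorted list of $M$. Let $u_1\ge u_2\ge\cdots$ be the entries before it and $v_1\le v_2\le\cdots$ the entries after it, including the padding. Then $\Psi_k$ increases by*
$$\sum_{j=1}^k\Delta(c-u_{k+1-j},\ v_j-c).$$

*Proof.* The indices of $u_a$ and $v_b$ differed by $a+b-1$ and now differ by $a+b$. The pairs that leave the sum are therefore the $k$ pairs with $a+b=k+1$. The pairs that enter are $(u_a,c)$ and $(c,v_b)$ for $1\le a,b\le k$. Grouping these terms in threes gives the formula. ∎

Write $M+Q$ for the multiset obtained by adding the interior cuts of $Q$ to $M$.

**Lemma 3.6.** *Let $M$ be a $k$-fold lumping with layers $P_1,\dots,P_k$, and let $Q$ be valid. Then $M+Q$ is a $(k+1)$-fold lumping, and*
$$\Psi_k(M+Q)-\Psi_k(M)\ge\sum_{j=1}^kH(Q\mid P_j).$$

*Proof.* The first claim holds because the interior cuts of $Q$ lie in $[\delta,1-\delta]$, with at most one in any interval $[t,t+\delta)$.

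Insert these cuts from left to right. Consider one of them, $c$, and let $c^-$ be the preceding cut of $Q$, possibly $0$. Choose $i$ with $x_i\le c<x_{i+1}$, where the $x_i$ are the entries of the original $M$. Place $c$ after all entries equal to it. In the notation of lemma 3.5, we have $v_j=x_{i+j}$. Moreover,
$$u_a\le\max\{x_{i+1-a},\,c^-\},$$
since any preceding entry that exceeds the right-hand side is one of the $a-1$ entries $x_i,\dots,x_{i+2-a}$. By the monotonicity of $\Delta$, the gain from inserting $c$ is at least
$$\sum_{j=1}^k\Delta\big(c-\max\{x_{i+j-k},c^-\},\ x_{i+j}-c\big).\tag{3.1}$$

The points $x_{i+j-k}\le c<x_{i+j}$ are consecutive cuts of the layer with residue $i+j$. Hence the $j$-th term of (3.1) is exactly the entropy gained by adding $c$ to that layer, after the earlier cuts of $Q$ have been added to it. This gain is zero if $c$ is already a cut of the layer. Each layer occurs once in (3.1). Summing over $c$ gives
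$$\sum_j\big(H(P_j\cup Q)-H(P_j)\big)=\sum_jH(Q\mid P_j).\qquad∎$$

Define
$$\rho_k:=\frac1k\sum_{j=1}^kh\!\left(\frac j{k+1}\right).$$
Then $\rho_1=\log2$. The trapezoidal rule underestimates the integral of the concave function $h$, so $\rho_k\le\frac12+\frac1{2k}$.

**Lemma 3.7.** *Let $M'$ be a $(k+1)$-fold lumping with entries $y_i$. Deleting the entries whose indices lie in one residue class modulo $k+1$ leaves a $k$-fold lumping. For at least one class, $\Psi_k$ decreases by at most $k\rho_k$.*

*Proof.* The entries in an interval $[t,t+\delta)$ have consecutive indices, and there are at most $k+1$ of them. If there are exactly $k+1$, one is deleted. This proves the first claim.

Delete the entries of a class one at a time. Their indices are $k+1$ apart, so each still has its original $k$ neighbours on either side when it is deleted. By lemma 3.5 and (2.1), the losses of the $k+1$ classes add up to at most
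$$\sum_{j=1}^k\sum_{i\in\mathbb Z}\Delta\big(y_i-y_{i-(k+1-j)},\ y_{i+j}-y_i\big)\le\sum_{j=1}^k\Delta(k+1-j,\ j)=(k+1)\,k\rho_k.$$
Here we used the telescoping identity $\sum_{i\in\mathbb Z}(y_{i+j}-y_i)=j$. Some class loses no more than the average. ∎

**Theorem 3.8.** *Let $M$ maximise $\Psi_k$ among the $k$-fold lumpings of an ordinal variable. Its layers satisfy*
$$\frac1k\sum_{j=1}^kH(Q\mid P_j)\le\rho_k$$
*for every valid $Q$. Consequently, for every outcome $Y$,*
$$\frac1k\sum_{j=1}^kI(P_j;Y)\ge I^*(Y)-\rho_k.$$

*Proof.* Lemmas 3.6 and 3.7 produce a $k$-fold lumping whose $k$-fold entropy is at least
$$\Psi_k(M)+\sum_jH(Q\mid P_j)-k\rho_k.$$
This cannot exceed $\Psi_k(M)$. The second claim follows from lemma 2.4 with $W$ constant. ∎

**Corollary 3.9.** *For an ordinal variable, every valid lumping $P$ of maximal entropy has $H(Q\mid P)\le\log2$ for all valid $Q$. There is also a random valid lumping, depending only on the counts and $q$, with $\mathbb E\,H(Q\mid P)\le\frac12$ for all valid $Q$.*

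*Proof.* The first claim is the case $k=1$. For the second, let $\mu_k$ choose uniformly among the $k$ layers in theorem 3.8. There are finitely many valid lumpings, so the sequence $(\mu_k)$ has a limit point. Since $\rho_k\le\frac12+\frac1{2k}$, that limit point has the required property. ∎

**Remark 3.10.** Lemma 2.4 allows continuous outcomes and arbitrary further covariates $W$, so the same bounds hold for conditional mutual information. (This concerns mutual information itself, not its nearest-neighbour estimator.) They also extend to $s$ ordinal covariates with any dependence between them, because
$$H(Q_1,\dots,Q_s\mid P_1,\dots,P_s)\le\sum_iH(Q_i\mid P_i).$$
Lumping each covariate separately at random therefore loses at most $s/2$ nats in expectation against the best joint choice of $s$ valid lumpings.

#### 3.2.2 Algorithm

The proof only needs that a single exchange gains little, so local search suffices.

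**Algorithm 3.1** List of Unsupervised Lumpings

```
procedure LumpList(counts, q, k, ε)
    M ← empty multiset
    loop
        P₁, …, P_k ← layers of M
        Q ← valid lumping maximising Σⱼ H(Q | Pⱼ)
        if Σⱼ H(Q | Pⱼ) ≤ k(ρ_k + ε) then return P₁, …, P_k
        M ← the deletion from M + Q (lemma 3.7) with the largest Ψ_k
```

**Lemma 3.11.** *For $\varepsilon>0$, algorithm 3.1 returns $k$ valid lumpings satisfying the bounds of theorem 3.8 with $\rho_k+\varepsilon$ in place of $\rho_k$. The number of arithmetic operations and logarithms it evaluates is polynomial in $m$, $k$ and $1/\varepsilon$.*

*Proof.* The guarantee is the stopping condition. For fixed $d$, the terms of $\Psi_k$ with $i$ in one residue class modulo $d$ sum to the entropy of a lumping. Hence
$$0\le\Psi_k\le\tfrac12k(k+1)\log m.$$
Each update gains more than $k\varepsilon$, so there are at most $(k+1)\log m/(2\varepsilon)$ updates.

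Up to a term that does not depend on $Q$, the objective $\sum_jH(Q\mid P_j)$ is a sum over the lumps $J$ of $Q$. The score of $J$ is $\sum_j\sum_A\eta(|A\cap J|)$, where $A$ ranges over the lumps of $P_j$. The best $Q$ is therefore found by the dynamic program of [Kon26, Section 3.2], using $O(km^3)$ operations. ∎

#### 3.2.3 Sharpness

We return to integer positions.

**Lemma 3.12.** *Let $q\ge6$, and let $X$ have $n=q^2$ levels of count one. In each of the following cases there are a valid $Q$, with lumps of length at most $3q$, and a binary function $Z$ of $Q$ with the stated property.*

1. *Given a valid $P$: $\ H(Z\mid P)\ge(1-\frac4q)\,h(\frac12-\frac1{2q})$.*
2. *Given a distribution on valid $P$: $\ \mathbb E\,H(Z\mid P)\ge(1-\frac4q)\,\frac1q\sum_{j=1}^{q-1}h(\frac jq)$.*

*Proof.* Refining $P$ can only lower $H(Z\mid P)$, so we may assume that all its lumps have length in $[q,2q)$. Call a lump *inner* if it is neither the first nor the last. The inner lumps have total probability at least $1-4/q$.

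For part 1, let $Q$ cut each inner lump of length $\ell$ after $\lfloor\ell/2\rfloor$ levels. Consecutive interior cuts are at least $\lceil q/2\rceil+\lfloor q/2\rfloor=q$ apart, and the end lumps of $Q$ contain those of $P$. Thus $Q$ is valid, and its lumps have length at most $3q$. Let $Z$ alternate between $0$ and $1$ on them. On each inner lump of $P$, the entropy of $Z$ is at least $h(\frac12-\frac1{2q})$.

For part 2, number the levels $0,\dots,n-1$. For $\theta\in\{0,\dots,2q-1\}$, set
$$Z_\theta(x)=\lfloor(x+\theta)/q\rfloor\bmod2\qquad(q-1\le x\le n-q).$$
Extend $Z_\theta$ so that it is constant on the first $q$ levels and on the last $q$ levels. Its runs form a valid lumping $Q_\theta$ with lumps shorter than $2q$.

Let $\tau$ be the $2q$-periodic function with $\tau(x)=q/2-|x|$ for $|x|\le q$. On an inner lump $[a,b]$ of $P$, of length $\ell\ge q$, the proportion of ones is
$$\frac12+\frac{\tau(b+\theta)-\tau(a+\theta)}{2\ell}.$$
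This is the average of $\frac12+\tau(b+\theta)/\ell$ and $\frac12-\tau(a+\theta)/\ell$, both of which lie in $[0,1]$. The function $h$ is concave, is symmetric about $\frac12$, and decreases away from $\frac12$. So the entropy of $Z_\theta$ on this lump is at least
$$\frac12h\!\left(\frac12+\frac{\tau(b+\theta)}q\right)+\frac12h\!\left(\frac12+\frac{\tau(a+\theta)}q\right).$$
The average of this expression over $\theta$ is $\frac1q\sum_{j=1}^{q-1}h(j/q)$. Averaging also over $P$ shows that some fixed $\theta$ has the required property. ∎

As $q\to\infty$, the two bounds tend to $\log2$ and $\frac12$. Since $I^*(Z)-I(P;Z)=H(Z\mid P)$, both constants are already sharp for binary outcomes.

*Proof of theorem 3.2, parts 1 and 2.* The lower bounds follow from corollary 3.9, lemma 2.4 and the non-negativity of information.

For the upper bounds, let $\beta\ge\log2$. Take $q\ge6$ with $\log(q/3)\ge\beta$, and take $Q$ and $Z$ from lemma 3.12. Start with $Y=Z$, and give the lumps of $Q$ labels of their own, one at a time. Each lump has probability at most $3/q$, so each step raises $H(Y)$ by at most $h(3/q)$. The entropy starts at $H(Z)\le\log2$ and ends at $H(Q)\ge\log(q/3)$. At some stage, therefore,
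$$\beta\le H(Y)\le\beta+h(3/q).$$
This $Y$ is a function of $Q$, so $I^*(Y)=H(Y)\ge\beta$. Also $Z$ is a function of $Y$, so
$$I(P;Y)\le\beta+h(3/q)-H(Z\mid P).$$
Letting $q\to\infty$ gives both upper bounds. Finally, for $\beta<\log2$ we have $F_{\rm det}(\beta)\le F_{\rm det}(\log2)=0$. ∎

### 3.3 Nominal Case

For a nominal variable, a valid lumping is a partition of the levels into cliques of a preference graph, each holding at least $q$ observations [Kon26, Section 3.3]. Here no constant bound exists.

**Theorem 3.13.** *For any preference graph that admits a valid lumping, a valid lumping $P$ of maximal entropy satisfies*
$$I(P;Y)\ge I^*(Y)-\tfrac12\log(2n)$$
*for every outcome. Conversely, take the complete graph on $n=q^2$ levels of count one, with $q\ge2$. For every random valid lumping there is an outcome with $I^*(Y)=\frac12\log n$ and $\mathbb E\,I(P;Y)\le\log2$.*

*Proof.* A lump with at least $2q$ levels can be split into two valid lumps, which raises the entropy. So every lump of $P$ has fewer than $2q$ levels. A valid $Q$ has at most $n/q$ lumps. Hence
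$$H(Q\mid P)\le\min\{\log(2q),\log(n/q)\}\le\tfrac12\log(2n),$$
and lemma 2.4 applies.

For the converse, let $Y$ label the classes of a uniformly random partition of the levels into $q$ classes of size $q$. Then $I^*(Y)=\log q$. Jensen's inequality gives
$$I(P;Y)\le\log\sum_A\sum_C\frac{|A\cap C|^2}{q|A|},$$
where $A$ ranges over the lumps of $P$ and $C$ over the classes. Two distinct levels share a class with probability at most $1/q$, so $\mathbb E\sum_C|A\cap C|^2\le|A|+|A|^2/q$. As $P$ has at most $q$ lumps, the double sum has expectation at most $2$. A second use of Jensen's inequality bounds the expected information by $\log2$. Some fixed partition does no better than this average. ∎

## 4 Weak Signals

The additive bounds say nothing when $I^*(Y)\le\frac12$. In that range the outcome may be visible only to a cut placed very near one particular point. We therefore construct a random lumping of an ordinal variable whose cuts have a fair chance of coming near every usable point.

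### 4.1 Construction

Divide all positions by $q$, so that $S\subseteq[0,N]$ with $N=n/q$ and the threshold is $1$. If $N<2$, only the lumping with a single lump is valid and there is nothing to prove. Otherwise, discard from $S$ the points in $(0,1)$ and $(N-1,N)$, which no valid lumping uses.

**Definition 4.1.** The *blocks* $B_1,B_2,\dots$ are the non-empty sets $S\cap[t,t+1)$ with $t\in\mathbb Z$, listed from left to right.

A valid lumping has at most one cut in each block. Points in blocks whose indices differ by at least two are more than $1$ apart.

**Algorithm 4.1** Random Lumping for Weak Signals

```
procedure LumpWeak(counts, q)
    P ← {0, N}
    draw d from {1, 2, 3} and r from {0, …, 4} uniformly
    for each i ≡ r (mod 5) such that B_i and B_{i+d} exist do
        α ← min B_i;  ω ← max B_{i+d}
        if ω − α ≥ 1 then
            with probability 1/2:  z ← α;  T ← {x ∈ B_{i+d} : x − α ≥ 1}
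            otherwise:             z ← ω;  T ← {x ∈ B_i : ω − x ≥ 1}
            draw U uniformly from [0, 2]
            with probability 1/2:  z′ ← max{x ∈ T : x ≤ min T + U}
            otherwise:             z′ ← min{x ∈ T : x ≥ max T − U}
            P ← P ∪ {z, z′}
    return P
```

All draws are independent. The output is valid: $|z-z'|\ge1$, the next pair starts in block $i+5\ge i+d+2$, and all interior cuts lie in $[1,N-1]$. Each pair $z,z'$ bounds a lump of $P$. We call $z$ its *anchor* and $z'$ its *free end*.

The set $T$ has diameter less than $1$. Thus, given $T$, for every $x\in T$ and $0\le\varepsilon\le1$,
$$\mathbb P(x\le z'\le x+\varepsilon)\ge\frac\varepsilon4,\qquad\mathbb P(x-\varepsilon\le z'\le x)\ge\frac\varepsilon4.\tag{4.1}$$

**Lemma 4.2.** *Let $J=[a,b]$ be a lump of an unrefinable valid lumping $Q$. Let $g$ be integrable on $[0,N]$, and write $G(K)=\int_Kg$. There is an interval $K$ with $|G(K)|\ge|G(J)|/3$ and the following property. Fix $\varepsilon\in[0,1]$ and a direction, either lengthening or shortening. With probability at least $\varepsilon/120$, the output of algorithm 4.1 has a lump $K'$ such that:*

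1. *the ends of $K'$ lie in the same blocks as $a$ and $b$, and $|K'|\le3|J|$;*
2. *$K'$ arises from $K$ by moving one end within its block, by at most $\varepsilon$, in the chosen direction.*

*Proof.* Since $Q$ is unrefinable, $S$ has no point in $[a+1,b-1]$. Hence $S\cap[a,b]$ lies in $[a,a+1)\cup(b-1,b]$ and meets at most four blocks. So $a\in B_i$ and $b\in B_{i+d}$ for some $i$ and some $d\in\{1,2,3\}$.

With $\alpha=\min B_i$ and $\omega=\max B_{i+d}$, we have
$$G(J)=G([\alpha,b])+G([a,\omega])-G([\alpha,\omega]).$$
Let $K$ be whichever of these three intervals has the largest $|G|$. It contains $J$, so one of its ends is a possible anchor and the other belongs to the corresponding set $T$.

The algorithm picks the right $d$, $r$ and anchor with probability $\frac1{30}$. By (4.1), the free end then lands as required with probability at least $\varepsilon/4$. Finally, $|K'|\le\omega-\alpha\le|J|+2\le3|J|$. ∎

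By property 1, a lump of $P$ can serve as $K'$ for at most one lump of $Q$. This allows us to add up the contributions of different lumps $J$.

### 4.2 Discrete Outcomes

**Theorem 4.3.** *For every ordinal variable, threshold and finite-valued outcome, algorithm 4.1 satisfies*
$$\mathbb E\,I(P;Y)\ge10^{-6}\min\{I^*(Y),\ I^*(Y)^{3/2}\}.$$

*Proof.* For $t\ge-1$, let
$$f(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-s}{1+st}\,ds.$$
The integral decreases in $t$. It equals $1$ at $t=-1$ and $2\log2-1>\frac13$ at $t=1$. It follows that, for $0\le\lambda\le1$,
$$f(t)\le t^2,\qquad f(|t|)\le f(t)\le3f(|t|),\qquad f(\lambda|t|)\ge\lambda^2f(|t|).\tag{4.2}$$
Also, $f$ is convex with minimum $f(0)=0$. So for $x\ge0$, the quantity $\ell f(x/\ell)$ is non-decreasing in $x$ and non-increasing in $\ell$.

Fix a value $y$ with $\mathbb P(Y=y)>0$. On the interval of level $l$, define
$$g_y=\frac{\mathbb P(Y=y\mid X=l)}{\mathbb P(Y=y)}-1\ \ge-1.$$
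Put $G(K)=\int_Kg_y$ and $e_y(K)=|K|\,f(G(K)/|K|)\ge0$. Every lumping $P$ satisfies
$$I(P;Y)=\frac1N\sum_y\mathbb P(Y=y)\sum_{K\text{ lump of }P}e_y(K).\tag{4.3}$$

Let $Q$ attain $I^*(Y)$. Refinement does not lower information, so we may take $Q$ unrefinable. Fix $\varepsilon\in[0,1]$ and consider a lump $J$ of $Q$ with $e_y(J)\ge36\varepsilon^2$. By (4.2) and $|J|\ge1$, we have $|G(J)|\ge6\varepsilon$.

Apply lemma 4.2, lengthening $K$ if $G(K)\ge0$ and shortening it otherwise. Since $g_y\ge-1$, either move lowers $|G|$ by at most $\varepsilon$. With probability at least $\varepsilon/120$, we therefore obtain a lump $K'$ with $|G(K')|\ge|G(J)|/6$ and $|K'|\le3|J|$. By (4.2),
$$e_y(K')\ge3|J|\,f\!\left(\frac{|G(J)|}{18|J|}\right)\ge\frac{|J|}{108}\,f\!\left(\frac{|G(J)|}{|J|}\right)\ge\frac{e_y(J)}{324}.$$

The expected contribution associated with $J$ is thus at least $\frac\varepsilon{38880}\,(e_y(J)-36\varepsilon^2)$. This bound holds trivially for the remaining lumps, for which it is negative. As $Q$ has at most $N$ lumps, summing in (4.3) gives
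$$\mathbb E\,I(P;Y)\ge\frac\varepsilon{38880}\big(I^*(Y)-36\varepsilon^2\big).$$
Take $\varepsilon=\min\{1,\sqrt{I^*(Y)/108}\}$. The right-hand side is then at least $\varepsilon I^*(Y)/58320$, and $58320\sqrt{108}<10^6$. ∎

### 4.3 Continuous Outcomes

For a real-valued $Y$ with finite positive variance, let
$$R^2(P)=\frac{\operatorname{Var}(\mathbb E[Y\mid P])}{\operatorname{Var}(Y)}.$$
For a sample, this is the usual $R^2$ of the regression on the lumped factor. Let $R_*^2$ be its maximum over valid lumpings.

**Theorem 4.4.** *For every ordinal variable, threshold and such $Y$, algorithm 4.1 satisfies $\mathbb E\,R^2(P)\ge10^{-6}(R_*^2)^2$.*

*Proof.* Standardise $Y$. Let $g=\mathbb E[Y\mid X=l]$ on the interval of level $l$, and $g=0$ outside $[0,N]$. Then $\int g^2\le N$ and
$$R^2(P)=\frac1N\sum_{K\text{ lump of }P}\frac{G(K)^2}{|K|}.$$
Let $Q$ be an unrefinable maximiser. For a lump $J$ of $Q$, let $E_J$ be the integral of $g^2$ over the two intervals $[t,t+1)$, $t\in\mathbb Z$, that contain its ends. Each such interval is counted at most twice, so $\sum_JE_J\le2N$.

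For $K$ and $K'$ as in lemma 4.2, the Cauchy–Schwarz inequality gives $|G(K')-G(K)|^2\le\varepsilon E_J$. Hence $G(K')^2\ge G(J)^2/18-\varepsilon E_J$, and
$$\frac{G(K')^2}{|K'|}\ge\frac{G(J)^2}{54|J|}-\frac{\varepsilon E_J}3.$$
All terms of $R^2(P)$ are non-negative, so summing over $J$ yields
$$\mathbb E\,R^2(P)\ge\frac\varepsilon{120}\left(\frac{R_*^2}{54}-\frac{2\varepsilon}3\right).$$
The choice $\varepsilon=R_*^2/72$ gives $(R_*^2)^2/933120$. ∎

### 4.4 Sharpness

**Lemma 4.5.** *Let $X$ have $3t$ levels of count two, and let $q=2t$. For every random valid lumping $P$, there are:*

1. *a binary outcome with $I^*(Y)\ge\frac2{9t^2}$ and $\mathbb E\,I(P;Y)\le\frac2{3t^3}$;*
2. *a real-valued outcome with $\frac2{3t}\le R_*^2\le\frac1t$ and $\mathbb E\,R^2(P)\le\frac1{t^2}\le\frac94(R_*^2)^2$.*

*Proof.* A valid lumping cuts after at most one of the levels $t,\dots,2t-1$. So for one of these levels, say $c$, the probability that $P$ cuts after it is at most $1/t$. When a valid lumping has this cut, let $\ell,\ell'\ge t$ be the numbers of levels in the two adjoining lumps. The lumping whose only interior cut is this one is valid and has $\frac1\ell+\frac1{\ell'}\ge\frac4{3t}$.

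For part 1, give level $c$ the outcomes $1,1$, give level $c+1$ the outcomes $0,0$, and give every other level the outcomes $0,1$. A lumping without the cut after $c$ carries no information. With the cut, the two adjoining lumps have proportions of ones $\frac12(1+\frac1\ell)$ and $\frac12(1-\frac1{\ell'})$, and all other lumps are balanced. Pinsker's inequality and the $\chi^2$ bound give
$$\frac{s^2}2\le\log2-h\!\left(\frac{1+s}2\right)\le s^2.$$
So the information lies between $\frac1{6t}(\frac1\ell+\frac1{\ell'})$ and twice that amount. Both claims follow.

For part 2, let $Y$ be $1$ on level $c$, $-1$ on level $c+1$, and $0$ elsewhere. Then $R^2$ equals $\frac12(\frac1\ell+\frac1{\ell'})$ if the cut is present, and $0$ otherwise. ∎

*Proof of theorem 3.2, part 3.* The lower bound follows from theorem 4.3. For $\beta\le\frac29$, apply lemma 4.5 with
$$t=\left\lfloor\sqrt{2/(9\beta)}\right\rfloor\ge\tfrac12\sqrt{2/(9\beta)}.$$
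This gives $F_{\rm rand}(\beta)\le\frac{16}3(9\beta/2)^{3/2}\le51\beta^{3/2}$. For $\frac29<\beta\le\log2$, monotonicity and part 2 give $F_{\rm rand}(\beta)\le\log2-\frac12<51\beta^{3/2}$. ∎

## 5 Conclusion

For an ordinal covariate, consulting the outcome is worth exactly one bit in the worst case, or half a nat when the unsupervised lumping may be random. Randomisation matters most for weak signals, where it replaces a guarantee of zero by one of order $\beta^{3/2}$. For explained variance, the corresponding optimal exponent is $2$. The constant bounds depend on the ordering of the levels: for a nominal covariate, the worst-case value of the outcome grows like $\frac12\log n$.

These results compare information under one fixed joint distribution. They do not measure the out-of-sample error of a fitted model. Two quantitative questions also remain open. In the weak-signal regime we have determined the exponents, but the constants in the upper and lower bounds are far apart. For lists of $k$ lumpings, the bound $\rho_k$ is optimal at $k=1$ and in the limit $k\to\infty$, and we do not know the optimal value in between.
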